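# Which Partial Prior Assessments Always Give 2-monotone Posteriors in Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many hypotheses, we determine all families of conditional events on which every consistent interval assessment has a 2-monotone lower posterior under every likelihood. For any other family, the violation can come arbitrarily close to the largest that a lower envelope admits. We also determine the families that always give belief functions, and we extend the first classification to conditional expectations. For precise assessments and strictly positive likelihoods we classify the individual assessments: up to reweighting and to null or unconstrained hypotheses, only a prior on a partition always gives 2-monotone posteriors.

**Keywords:** Bayesian updating, coherence, conditional probability, 2-monotone capacity, belief function.

## 1 Introduction

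Bayes' theorem asks for a complete prior distribution. An expert usually supplies much less: values or bounds for a few probabilities, conditional probabilities or expectations. Together with a likelihood, these determine a set of posteriors, which is reported through its lower envelope.

Coletti, Petturiti and Vantaggi [1] study this envelope when the prior is a probability on another algebra or a 2-monotone capacity. Their Example 1 shows that a lower conditional probability can fail to be 2-monotone. They also observe that a 2-monotone lower posterior can serve as the next prior. This raises the question of which kinds of prior information guarantee 2-monotone posteriors.

The answers we know of concern one model at a time. Bounds on singletons give 2-monotone capacities [3], and bounds on nested events give belief functions [5]. Clouds [6] and comparative judgements [10] need not give 2-monotone capacities, and Pearl [13] argued by examples that belief functions represent conditional knowledge poorly. Conditioning the core of a capacity preserves its order of monotonicity [17,7,9,16]; see [11] for previsions and [14] for infinite spaces. Posterior bounds have closed forms for 2-monotone priors [18] and for intervals of measures [4].

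The aim of this paper is a complete classification in finite spaces. Fix a family of conditional events, and let both the assessed intervals and the likelihood vary. We prove that the lower posteriors are always 2-monotone exactly when any two members of the family cut the union of their conditioning events into at most three pieces. Equivalently, either the family compares nested or disjoint events with one reference event, or it involves only three incompatible events (Theorem 1). For these families the conclusion also holds when the evidence has probability zero. For all other families, the violation can approach the maximum possible value $1/2$, even with a strictly positive likelihood.

We then list the families whose posteriors are always 3-monotone, and show that their posteriors are always belief functions (Theorem 2). For precise assessments and strictly positive likelihoods, we classify each assessment separately (Theorem 3). This is a converse to the belief function property of a prior on a partition [1, Theorem 2]. Finally, we extend the classification of Theorem 1 to conditional expectations (Theorem 4).

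The results on intervals are uniform in the assessed numbers. We do not classify the special intervals for which a family outside our lists still gives 2-monotone posteriors.

## 2 Framework and Tools

Let $\mathcal L=\{H_1,\dots,H_n\}$ be a partition of the sure event. We identify the events of the algebra $\langle\mathcal L\rangle$ with the subsets of $N=\{1,\dots,n\}$. For $x,X\in\mathbb R^N$ put $x(X)=\sum_i x_iX_i$ and $x(A)=x(1_A)$.

For a finite algebra $\mathcal A$, let $\mathcal A^0=\mathcal A\setminus\{\emptyset\}$. A *full conditional probability* [2] is a map $P$ on $\mathcal A\times\mathcal A^0$ such that each $P(\cdot|K)$ is a probability concentrated on $K$, and $P(A\wedge B|K)=P(A|K)P(B|A\wedge K)$ whenever $A\wedge K\ne\emptyset$. These maps are exactly the pointwise limits of the conditional probabilities generated by strictly positive probabilities [12].

**Definition 1.** *A **scheme** $\mathcal G$ is a finite nonempty family of pairs $X|K$, where $K\subseteq N$ and $X$ is a real function that is not constant on $K$. An **assessment** gives each member a closed interval $[l,u]$ for the conditional expectation $P(X|K)$. It is **consistent** if some full conditional probability on $\langle\mathcal L\rangle$ meets all these constraints.*

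An interval may be a single point. It may also run from the least to the greatest value of $X$, in which case the member is *unassessed*. Members with the same $K$ and affinely related functions on $K$ are identified. A two-valued member is therefore a conditional event $F|K$, described by its two *sides* $K\cap F$ and $K\setminus F$.

Let $E$ be a further event and $\mathcal A=\langle\mathcal L\cup\{E\}\rangle$. A *likelihood* is a vector $f\in[0,1]^N$, with $f_i=0$ if $E\wedge H_i=\emptyset$ and $f_i=1$ if $H_i\subseteq E$. Given a consistent assessment, let $\mathcal P$ be the set of full conditional probabilities on $\mathcal A$ that meet it and satisfy $P(E|H_i)=f_i$ for all $i$. A *lower posterior* is a function
$$A\longmapsto\underline P(A|D)=\min_{P\in\mathcal P}P(A|D),\qquad A\subseteq N,$$
where $D\in\mathcal A^0$. The usual case is $D=E$, but any $D$ is allowed, including one of probability zero.

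A capacity $\pi$ is *$k$-monotone* if, for all $A_1,\dots,A_k$,
$$\pi\Big(\bigcup_j A_j\Big)\ge\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\pi\Big(\bigcap_{j\in J}A_j\Big).$$
It is a *belief function*, or $\infty$-monotone, if this holds for every $k$. Equivalently, it is a nonnegative combination of the functions $A\mapsto1[B\subseteq A]$. These properties pass to pointwise limits.

**Definition 2.** *A scheme is **$k$-stable**, $2\le k\le\infty$, if all its lower posteriors are $k$-monotone, whatever the consistent assessment, the event $E$, the likelihood and the event $D$.*

The *cone* of an assessment is
$$\Gamma=\{x\in\mathbb R^N_+:\ l\,x(K)\le x(X1_K)\le u\,x(K)\text{ for every member}\}.$$
For a strictly positive vector $L$ define
$$\pi_{\Gamma,L}(A)=\min_{x\in\Gamma\setminus\{0\}}\frac{x(L1_A)}{x(L)},\qquad U_{\Gamma,L}(S)=1-\pi_{\Gamma,L}(S^c).\tag{1}$$
We drop the subscripts when they are clear. Scaling $L$ does not change (1), so $L$ can always be taken to be the likelihood of an event logically independent of $\mathcal L$.

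**Lemma 1.** *For a consistent assessment and a likelihood $f$, let $\mathcal P_\varepsilon$ be the set of strictly positive probabilities on $\mathcal A$ that meet all the constraints with error less than $\varepsilon$. Then $\mathcal P\ne\emptyset$ and*
$$\underline P(A|D)=\lim_{\varepsilon\downarrow0}\ \inf_{P\in\mathcal P_\varepsilon}P(A|D).\tag{2}$$
*If $f$ is strictly positive, then $\underline P(\cdot|E)=\pi_{\Gamma,f}$.*

*Proof.* Consistency gives a strictly positive prior $p_\varepsilon$ with error less than $\varepsilon$. Combined with a small perturbation of $f$, it gives an element of $\mathcal P_\varepsilon$. All limit points of such elements, as $\varepsilon\downarrow0$, lie in $\mathcal P$. Conversely, $\mathcal P$ lies in the closure of each $\mathcal P_\varepsilon$. This proves that $\mathcal P\neq\emptyset$ and gives (2).

The prior of any $P\in\mathcal P$ belongs to $\Gamma$. If $x\in\Gamma$ is a probability, then $x+\varepsilon p_\varepsilon$, once normalized, is strictly positive and has error less than $\varepsilon$. Hence $x$ is the prior of some $P\in\mathcal P$, and Bayes' theorem gives the last claim. □

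For $Y\subseteq N$, let $\Gamma_Y=\{x\in\Gamma:x(Y^c)=0\}$, viewed as a cone in $\mathbb R^Y$.

**Lemma 2.** *Suppose $\Gamma_Y\ne\{0\}$.*

*(i) Let $L$ be strictly positive on $Y$, and let $L^t$ extend it by the value $t$ outside $Y$. Then $U_{\Gamma,L^t}(S)\to U_{\Gamma_Y,L}(S)$ as $t\to\infty$, for every $S\subseteq Y$.*

*(ii) If $\Gamma=\Gamma_Y\times\mathbb R_+^{Y^c}$ and $\pi_{\Gamma_Y,L}$ is $k$-monotone, then so is $\pi_{\Gamma,L}$.*

*Proof.* (i) Clearly $U_{\Gamma,L^t}(S)\ge U_{\Gamma_Y,L}(S)$, and the left side decreases in $t$. Take normalized maximizers $x^t$ converging along a subsequence to $x$. If $x(Y^c)>0$, the maxima tend to $0$. Otherwise they are at most $x^t(L1_S)/x^t(L1_Y)$, whose limit is at most $U_{\Gamma_Y,L}(S)$.

(ii) Here $\pi_{\Gamma,L}(A)$ equals $\pi_{\Gamma_Y,L}(A\cap Y)$ if $A\supseteq Y^c$, and $0$ otherwise. In the inequality defining $k$-monotonicity, only the sets $A_j\supseteq Y^c$ contribute to the right side, and the claim follows. □

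Call an assessment *regular* if the conditioning events cover $N$, every interval lies strictly between the extreme values of $X$ on $K$, and $\Gamma$ contains a strictly positive vector.

**Lemma 3.** *Consider the schemes obtained from $\mathcal G$ by splitting hypotheses and discarding those outside all conditioning events. If $\pi_{\Gamma,L}$ is $k$-monotone for all their regular assessments and all strictly positive $L$, then $\mathcal G$ is $k$-stable.*

*Proof.* By (2), it suffices to treat the infimum over $\mathcal P_\varepsilon$. There $P(A|D)=p(L1_A)/p(L)$, with $L_i=P(D|H_i)$. The strictly positive prior $p$ is restricted by open intervals. Independently of $p$ and of each other, the $L_i$ are either identically zero or range over intervals $J_i\subseteq(0,1]$.

Exhaust all these intervals from within by compact ones. The assessed intervals then lie strictly between the extreme values, and $\Gamma$ contains a strictly positive vector. Whenever $L_i$ is not identically zero, split $H_i$ into two hypotheses whose likelihoods are the endpoints of $J_i$. This does not change the infimum on the original events, so we may regard $L$ as fixed.

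Put $Y=\{L>0\}$. The supremum of $p(L1_S)/p(L)$ over strictly positive $p\in\Gamma$ is the increasing limit of $U_{\Gamma,L+\eta1_{Y^c}}(S\cap Y)$ as $\eta\downarrow0$. The inequalities dual to $k$-monotonicity survive both the map $S\mapsto S\cap Y$ and the limit. We may therefore take $L$ strictly positive. Lemma 2(ii) removes the uncovered hypotheses. □

The *core* of a capacity is the set of probabilities dominating it. A family of sets is *laminar* if any two are nested or disjoint. We use three known facts.

- **(F1)** The minimum expectation over the core of a 2-monotone capacity is the Choquet integral, denoted by $\oint$ [15].
- **(F2)** A nonempty set of probabilities defined by lower and upper bounds on a laminar family is the core of a 2-monotone capacity. This is the theorem on crossing-submodular functions [8, Theorem 2.5], in the case where no two sets cross.
- **(F3)** If that family is a chain, the capacity is a belief function [5].

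The formula in the next lemma is that of Wasserman and Kadane [18]. The rest adapts the results on conditioning in [17,9,16] to a likelihood, and we claim no novelty for it.

**Lemma 4.** *Let $\varphi$ be a 2-monotone capacity with dual $\overline\varphi$, and let $L\ge0$ satisfy $\oint L\,d\varphi>0$. The minimum of $p(L1_A)/p(L)$ over the core of $\varphi$ is*
$$\pi(A)=\frac{a(A)}{a(A)+b(A)},\qquad a(A)=\oint L1_A\,d\varphi,\quad b(A)=\oint L1_{A^c}\,d\overline\varphi.$$
*The capacity $\pi$ is 2-monotone. It is a belief function if $\varphi$ is.*

*Proof.* Put $d=a+b$, so that $d\ge\oint L\,d\varphi>0$. For $c\in[0,1]$, the minimum expectation of $L(1_A-c)$ is $(1-c)a(A)-c\,b(A)$ by (F1). It vanishes at $c=\pi(A)$, which gives the formula.

With $Y_t=\{L>t\}$ we have
$$a(A)=\int_0^\infty\varphi(A\cap Y_t)\,dt,\qquad b(A)=\int_0^\infty\big(1-\varphi(A\cup Y_t^c)\big)\,dt.$$
Thus $a$ and $-b$ are supermodular, and so is $(\pi-c)d=(1-c)a-cb$. Also, $\gamma_t(A)=\varphi(A\cup Y_t^c)-\varphi(A\cap Y_t)$ increases with $A$, so $d$ decreases. Suppose $\pi(A)\le\pi(B)$ and take $c=\pi(B)$. Then
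$$\begin{aligned}
\big(\pi(A\cup B)-\pi(B)\big)d(A\cup B)&\ge\big(\pi(B)-\pi(A\cap B)\big)d(A\cap B)-\big(\pi(B)-\pi(A)\big)d(A)\\
&\ge\big(\pi(A)-\pi(A\cap B)\big)d(A\cup B).
\end{aligned}$$
This is 2-monotonicity.

If $\varphi$ is a belief function, then $a$ and $e=d(\emptyset)-d=\int(\gamma_t-\gamma_t(\emptyset))\,dt$ are nonnegative combinations of functions $1[B\subseteq\cdot]$. Such combinations are closed under products, and $\pi=a\sum_{j\ge0}e^j/d(\emptyset)^{j+1}$. □

## 3 Interval Prior Information and 2-monotone Posteriors

The *constituents* of two conditional events are the atoms generated by their four sides within the union of those sides.

**Definition 3.** *A scheme of conditional events is **anchored** if there is a nonempty $R\subseteq N$ such that each member can be written in one of the forms*

- *$S|R$ with $S\subset R$ (an **inner** member),*
- *$S|(S\cup R)$ with $S\cap R=\emptyset$ (an **outer** member),*

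*and the sets $S$ form a laminar family. A scheme is **ternary** if there are three disjoint nonempty blocks $C_1,C_2,C_3$ whose indicators span a space containing $1_K$ and $X1_K$ for every member.*

**Theorem 1.** *For a scheme $\mathcal G$ of conditional events, the following are equivalent:*

*(i) $\mathcal G$ is 2-stable;*

*(ii) any two members of $\mathcal G$ have at most three constituents;*

*(iii) $\mathcal G$ is anchored or ternary.*

*If these conditions fail, then for every $\varepsilon>0$ there are consistent precise values for two members, the others being unassessed, a strictly positive likelihood, and $A,B\subseteq N$ such that*
$$\underline P(A|E)+\underline P(B|E)-\underline P(A\cup B|E)-\underline P(A\cap B|E)>\tfrac12-\varepsilon.\tag{3}$$

*Proof.* **If (ii) fails, then (3) holds.** Take two members with at least four constituents, and label the sides of each by $+$ and $-$. The *type* of a hypothesis is the element of $\{+,-,0\}^2$ recording its side for each member, with $0$ for neither. Choose a set $Y$ of four hypotheses, with distinct types other than $00$, that meets all four sides.

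We shall assess the two members precisely, in such a way that $\Gamma_Y$ contains a strictly positive vector. The assessment is then consistent. Its two equations are independent on $Y$, so $\Gamma_Y$ has exactly two extreme rays, with generators $u$ and $v$. We claim that for each $\delta>0$ we can arrange that
$$v_i\le\delta u_i\ \text{ for two elements }i\in Y,\qquad u_j\le\delta v_j\ \text{ for the other two}.\tag{4}$$

If $\Gamma_Y$ contains a vector with support of size two, take it as $u$ and scale $v$ down. This settles the following cases and their images under exchanging the members or their sides.

- The types include $+0$ and $-0$. Use the values given by any strictly positive probability on $Y$.
- The types are $++$, $--$, one of $\{+-,+0,0-\}$ and one of $\{-+,-0,0+\}$. Give both members probability $1/2$.

In any remaining case, at most two types contain a zero, and at least one does. If exactly one does, we may assume that the others are $++,--,+-$. The fourth is then $+0$ or $0-$, and these two choices are symmetric. If two do, we may assume that they are $-0$ and $0-$. Since $Y$ meets both positive sides, the other two are, up to symmetry, $\{+-,-+\}$ or $\{++,+-\}$. For these three cases take $t>1$ and use the following assessments.

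| Types of $1,2,3,4$ | Assessment | $u$ |
|---|---|---|
| $++,\ --,\ +-,\ +0$ | $x_1+x_3+x_4=(2t-1)x_2,\quad x_1=x_2+x_3$ | $(1,1,0,2t-2)$ |
| $+-,\ -+,\ -0,\ 0-$ | $x_1=x_2+x_3,\quad tx_2=x_1+x_4$ | $(1,1,0,t-1)$ |
| $-0,\ ++,\ +-,\ 0-$ | $x_2+x_3=x_1,\quad (t-1)x_2=x_3+x_4$ | $(1,1,0,t-1)$ |

In each case $v=t^{-1/2}(t,1,t-1,0)$ generates the other ray, and (4) holds with $\delta=t^{-1/2}$. This proves the claim.

Let $\{i,i'\}$ and $\{j,j'\}$ be the two pairs in (4). Put $L=1/u$ on the first and $L=1/v$ on the second. As $\delta\downarrow0$, the posteriors of $u$ and $v$ tend to the uniform distributions on these pairs. Hence, for $U=U_{\Gamma_Y,L}$,
$$U(\{i,i',j\})+U(\{j\})-U(\{i,j\})-U(\{i',j\})\longrightarrow1+\tfrac12-\tfrac12-\tfrac12=\tfrac12.$$
Lemmas 2(i) and 1 give (3) after taking complements. In particular, (i) implies (ii).

**(ii) implies (iii).** A scheme with one member is anchored, so suppose there are at least two. Associate with each member the plane spanned by the indicators of its sides. Distinct members have distinct planes. By (ii), two such planes span the space of functions carried by, and constant on, three constituents. They therefore meet in a line. In the coordinates $y_1,y_2,y_3$ of that space, each plane has an equation $y_j=y_k$ or $y_k=0$. So the line is spanned by an indicator.

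Fix two of the planes, with sum $V$ and intersection spanned by $1_R$. A plane not containing $1_R$ meets these two in distinct lines, so it lies in $V$. If there is such a plane, every plane containing $1_R$ meets it in a second line, and also lies in $V$. Then $\mathcal G$ is ternary.

Otherwise every plane contains $1_R$. For each member, $R$ is then either a side or the union of the two sides, so the member is outer or inner. For inner members, choose the side $S$ that avoids a fixed element of $R$. Two sets $S,S'$ that were neither nested nor disjoint would be both inner or both outer. They would give the four constituents $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $R\setminus(S\cup S')$. Hence $\mathcal G$ is anchored.

**Anchored schemes are 2-stable.** By Lemma 3, take a regular assessment and $L>0$. Then $\Gamma$ is generated by the polytope
$$M=\{x\in\Gamma:x(R)=1\}.\tag{5}$$
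It is defined by nonnegativity and by bounds on the masses of $R$ and the sets $S$. Choose $c\ge\max_Mx(N)$, and add a hypothesis with mass $c-x(N)$ and likelihood zero. This changes no posterior. After division by $c$, the polytope is the core of a 2-monotone capacity by (F2), and Lemma 4 applies.

**Ternary schemes are 2-stable.** Again use Lemma 3. We may assume that the three blocks cover $N$, since otherwise the scheme is a single conditional event. The assessment constrains only the block masses $(x_1,x_2,x_3)$. By taking limits, it suffices to let these range over a finite set $Q$ of strictly positive vectors.

Put $a_k=\min_{C_k}L$ and $b_k(S)=\max_{S\cap C_k}L$, with $\max\emptyset=0$. Distributing each block's mass in the most favourable way shows that the upper posterior of $S$ is $U(b(S))$, where
$$U(b)=\max_{x\in Q}\frac{\sum_kb_kx_k}{\sum_k\max(a_k,b_k)x_k},\qquad b_k\in\{0\}\cup[a_k,\infty).\tag{6}$$
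This function is increasing. Moreover, $b(S\cup T)=b(S)\vee b(T)$ and $b(S\cap T)\le b(S)\wedge b(T)$. It is therefore enough to show that $U$ is submodular on this product of chains, which can be checked two coordinates at a time. Fix $b_3$ and omit it from the notation. For $b_1<b_1'$ and $b_2<b_2'$ we need
$$U(b_1',b_2')+U(b_1,b_2)\le U(b_1',b_2)+U(b_1,b_2').\tag{7}$$

Suppose $b_3>0$, so that $U(b_1',b_2')=1$. If $b_1>0$ or $b_2>0$, one term on the right equals $1$, and monotonicity gives (7). If $b_1=b_2=0$, take $x$ attaining $U(0,0)$, and let $q$ be the probability proportional to $(a_1x_1,a_2x_2,b_3x_3)$. The right side is at least $(q_1+q_3)+(q_2+q_3)=1+U(0,0)$.

Now suppose $b_3=0$. Up to symmetry there are three cases.

- If $b_1=b_2=0$, take $x$ attaining $U(b_1',b_2')$, and let $q$ be the probability proportional to $(b_1'x_1,b_2'x_2,a_3x_3)$. The right side is at least $q_1+q_2$, which equals the left side.
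- If $b_1,b_2>0$, then $U=h/(1+h)$, where $h=\max_Q(b_1x_1+b_2x_2)/(a_3x_3)$ is increasing and sublinear. The two arguments on the left of (7) are nonnegative combinations of the two on the right, and have the same sum. So $h$ satisfies (7). Since $s\mapsto s/(1+s)$ is increasing and concave, $U$ does too.
- If $b_1=0<b_2$, put $W=1-U$ and $\kappa=1+(b_2'/b_2-1)U(0,b_2)$. Then $W(0,b_2')=W(0,b_2)/\kappa$. Since $b_1'\ge a_1$, passing from $(b_1',b_2)$ to $(b_1',b_2')$ multiplies each denominator in (6) by at most $\kappa$. Hence
$$W(b_1',b_2)-W(b_1',b_2')\le(1-\kappa^{-1})W(b_1',b_2)\le(1-\kappa^{-1})W(0,b_2)=W(0,b_2)-W(0,b_2'),$$
which is (7). □

The constant in (3) cannot be improved. Let $\pi$ be any lower envelope, and put $\Delta=\pi(A)+\pi(B)-\pi(A\cup B)-\pi(A\cap B)$. Monotonicity gives $\Delta\le\pi(A\cup B)$. Evaluating at a probability that attains $\pi(A\cap B)$ gives $\Delta\le1-\pi(A\cup B)$. Thus $\Delta\le1/2$.

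The proof also gives a closed form for a regular assessment on an anchored scheme and a strictly positive likelihood. If $\underline m$ and $\overline m$ are the lower and upper envelopes of the measures in (5), then
$$\underline P(A|E)=\frac{\oint f1_A\,d\underline m}{\oint f1_A\,d\underline m+\oint f1_{A^c}\,d\overline m}.$$
For $R=N$ this is the formula of [18]. When $R$ and the outer sets are singletons, it has the form found in [4].

Two conditional events with incompatible conditioning events always violate (ii). Example 1 of [1] contains such a pair, namely $E|H_2$ and $E|H_3$, once the atoms of $\mathcal A$ are regarded as the hypotheses. The next example shows that the failure needs no null event and may be invisible before updating.

*Example 1.* Let $n=4$, $P(H_4)=\frac12$ and $P(H_1|H_1\vee H_2)=\frac12$. The extreme priors are $(\frac14,\frac14,0,\frac12)$ and $(0,0,\frac12,\frac12)$. Their envelope is the belief function with masses $\frac14,\frac14,\frac12$ on $\{1,3\},\{2,3\},\{4\}$. Take $f=(1,1,\delta,\delta)$ with $0<\delta<1$, and let $A=\{1,3\}$, $B=\{2,3\}$. The left side of (3) equals $\frac1{1+\delta}-\frac12$. Lemma 4 does not apply, because the set of priors is smaller than the core of its envelope.

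## 4 Interval Prior Information and Belief Function Posteriors

**Definition 4.** *An anchored scheme is **chained** if its inner sets can be chosen to form a chain, and no outer set contains two disjoint outer sets. A **triangle** is a scheme $\{C_j|(C_j\cup C_k):1\le j<k\le3\}$ with disjoint nonempty $C_1,C_2,C_3$.*

**Theorem 2.** *For a scheme $\mathcal G$ of conditional events, the following are equivalent:*

*(i) $\mathcal G$ is 3-stable;*

*(ii) every lower posterior of $\mathcal G$ is a belief function;*

*(iii) $\mathcal G$ is chained or is a triangle.*

*Proof.* Clearly (ii) implies (i).

**(i) implies (iii).** For disjoint $S_1,S_2,S_3$, applying 3-monotonicity to their complements gives
$$\Phi:=\sum_kU(S_k)-\sum_{j<k}U(S_j\cup S_k)+U(S_1\cup S_2\cup S_3)\ge0.\tag{8}$$
By Theorem 1, $\mathcal G$ is anchored or ternary. In each assessment below, the members not mentioned are unassessed. The likelihood is constant unless stated otherwise.

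Suppose $\mathcal G$ is anchored. If it has inner members, choose a minimal set $S_0$ among all their sides. Since two members have at most three constituents, each inner member has a side disjoint from $S_0$, and these sides form a laminar family. If they are not a chain, two of them together with $S_0$ give three disjoint inner sides $S_1,S_2,S_3$. Assessing $P(S_k|R)\le\frac12$ for all $k$ gives $\Phi=\frac32-3+1<0$.

If an outer set $T$ contains disjoint outer sets $S_1,S_2$, assess
$$x(S_1)\le x(R),\qquad x(S_2)\le x(R),\qquad x(T)\ge x(R).$$
With $S_3=R$ we obtain $\Phi=\frac32-\frac83+1<0$. So an anchored 3-stable scheme is chained.

Now suppose $\mathcal G$ is ternary and not anchored. By the proof of Theorem 1, it has at least three members. There are six possible members:
$$\alpha_k=C_k|(C_1\cup C_2\cup C_3),\qquad\beta_{jk}=C_j|(C_j\cup C_k).$$
Unless $\mathcal G$ is the triangle, it contains a triple including some $\alpha_k$. Up to symmetry there are five such triples. Two of them, $\{\alpha_1,\alpha_2,\alpha_3\}$ and $\{\alpha_1,\beta_{12},\beta_{13}\}$, were excluded above.

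For the other three, let $p_k$ be the probability of $C_k$ given the union of the blocks, and take $S_k=C_k$ in (8). If the posteriors on the blocks form a polygon with three vertices, then $\Phi=1-\sigma$, where $\sigma$ is the sum of the coordinatewise medians of those vertices. Each row below has $\sigma>1$.

| Triple | Assessment | Extreme priors, up to scale | $L$ on the blocks | $\sigma$ |
|---|---|---|---|---|
| $\alpha_1,\beta_{12},\beta_{23}$ | $p_3\le p_2\le p_1\le\frac12$ | $(1,1,0),(1,1,1),(2,1,1)$ | $(1,1,1)$ | $13/12$ |
| $\alpha_1,\alpha_2,\beta_{13}$ | $p_3\le p_1\le\frac12,\ p_2\le\frac12$ | $(1,1,0),(1,0,1),(1,2,1)$ | $(1,1,1)$ | $5/4$ |
| $\alpha_1,\alpha_2,\beta_{12}$ | $\frac14\le p_2\le p_1\le\frac12$ | $(1,1,0),(2,1,1),(1,1,2)$ | $(2,1,1)$ | $31/30$ |

This contradicts (8) and proves (iii).

**Chained schemes satisfy (ii).** By Lemma 3, take a regular assessment and $L>0$. The polytope (5) is a product, with one factor on $R$ and one on each maximal outer set. Each factor is defined by bounds on a chain.

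Add to each outer factor a hypothesis of likelihood zero that brings its total mass to a constant. By (F3), every factor is then a multiple of the core of a belief function. Their product, once normalized, is the core of a mixture of these belief functions, and Lemma 4 applies.

**Triangles satisfy (ii).** Again take a regular assessment and $L>0$. Rescale the block masses and $L$ so that $\min_{C_k}L=1$ for each $k$. Let $\rho_{jk}\in(0,\infty)$ be the largest admissible value of $x_j/x_k$. The admissible block masses are those with $x_j\le\rho_{jk}x_k$ for all $j,k$, and
$$\rho_{kk}=1,\qquad\rho_{jl}\le\rho_{jk}\rho_{kl}.\tag{9}$$
By (9), the vectors $(\rho_{jk})_j$ and $(1/\rho_{kj})_j$ are admissible for each $k$.

As in (6), $\pi(A)=W(b(A^c))$, where $W=1-U$ and $b_k\in\{0\}\cup[1,\infty)$. We have $W(0,0,0)=1$, and $W(b)=0$ if all $b_k\ge1$. For $b_2,b_3\ge1$, the admissible vectors above give
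$$W(0,b_2,b_3)=\frac1{1+\rho_{21}b_2+\rho_{31}b_3},\qquad W(0,0,b_3)=\frac s{s+b_3},\quad s=\frac1{\rho_{31}}+\frac1{\rho_{32}}.$$
The other values follow by symmetry.

We construct a probability $\nu$ on $[1,\infty)^3$ such that $W(b)=\nu\{z:z_k>b_k\text{ for all }k\}$. This suffices, because $\pi(A)$ is then the probability that $A$ contains the random set $\bigcup_k\{i\in C_k:L_i\ge z_k\}$.

On $\{z_1=1,\ z_2>1,\ z_3>1\}$, let $\nu$ have survival function $W(0,b_2,b_3)$. Its mixed derivative is positive, and it vanishes at infinity.

On $\{z_1=z_2=1,\ z_3>1\}$, let $\nu$ have survival function
$$W(0,0,b)-W(0,1,b)-W(1,0,b)=\frac1{\rho_{31}}\Big(\frac1{s+b}-\frac1{s'+b}\Big)+\frac1{\rho_{32}}\Big(\frac1{s+b}-\frac1{s''+b}\Big),$$
where $s'=(1+\rho_{21})/\rho_{31}$ and $s''=(1+\rho_{12})/\rho_{32}$. By (9), $s',s''\ge s$, so this function decreases to zero.

Define the four symmetric parts in the same way. The required identity now holds for every $b\ne0$. It remains to put at $(1,1,1)$ the missing mass
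$$m(\rho)=\sum_k\frac1{\sum_j\rho_{jk}}+\sum_k\frac1{\sum_j\rho_{kj}^{-1}}-2,$$
and to show that it is nonnegative. By (9),
$$\frac{\partial m}{\partial\rho_{12}}=\frac1{(1+\rho_{12}+\rho_{12}/\rho_{13})^2}-\frac1{(1+\rho_{12}+\rho_{32})^2}\ge0,$$
and the same holds for the other off-diagonal entries. Fix a strictly positive admissible $x$. The matrices with entries $(x_j/x_k)^{1-t}\rho_{jk}^{\,t}$, for $0\le t\le1$, satisfy (9) and increase with $t$. At $t=0$ we have $m=0$. Hence $m(\rho)\ge0$. □

Thus a scheme of conditional events guarantees belief functions, or guarantees exactly order two, or admits the extreme failure (3). For instance, suppose that prior odds between pairs of hypotheses are assessed along the edges of a graph. If the edges form a star or a triangle, every lower posterior is a belief function. Otherwise there are two disjoint edges, and (3) applies.

## 5 Precise Prior Information and Conditional Expectations

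In this section the members $X|K$ are arbitrary, so moment constraints are included. For precise values we can classify each assessment separately.

**Theorem 3.** *For a consistent precise assessment with cone $\Gamma$, the following are equivalent:*

*(i) $\underline P(\cdot|E)$ is 2-monotone for every strictly positive likelihood;*

*(ii) $\underline P(\cdot|E)$ is a belief function for every strictly positive likelihood;*

*(iii) there are disjoint sets $O,C_1,\dots,C_r\subseteq N$, with $r\ge0$ and the $C_k$ nonempty, and a strictly positive vector $w$, such that*
$$\Gamma=\{x\ge0:\ x(O)=0,\ \ x(w1_{C_1})=\dots=x(w1_{C_r})\}.\tag{10}$$

*Proof.* Clearly (ii) implies (i). Assume (iii). The hypotheses in $O$ can be ignored, and if $r=0$ the posterior is vacuous on the others. If $r>0$, replace $x_i$ by $w_ix_i$ and $L_i$ by $L_i/w_i$. The normalized vectors supported on $\bigcup_kC_k$ then form the core of the belief function with mass $1/r$ on each $C_k$. Lemmas 4, 2(ii) and 1 give (ii).

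Assume (i). The cone $\Gamma$ is the intersection of a linear space with $\mathbb R_+^N$, so all its faces have the form $\Gamma_Y$. By Lemma 2(i), its nonzero faces inherit property (i).

Let $O$ be the set where every vector of $\Gamma$ vanishes. Each unit vector $e_i\in\Gamma$ splits off a factor $\mathbb R_+$. Discard $O$ and these coordinates. If nothing remains, (10) holds with $r=0$. Otherwise we may assume that $\Gamma=V\cap\mathbb R_+^N$, with $V$ its span, contains a strictly positive vector and no unit vector.

Fix a generator $u$ of an extreme ray, with support $T$. Then $|T|\ge2$, and every vector of $V$ supported in $T$ is a multiple of $u$. Let $v$ generate an adjacent ray. The supports of $u$ and $v$ are incomparable. On their union, order the ratios $v_i/u_i$ as
$$0=t_1\le t_2\le\dots\le t_m=\infty,\qquad m\ge3.$$

We claim that $t_2=t_{m-1}$. Otherwise choose $\tau$ strictly between them, and $L>0$ with $v(L)=\tau u(L)$. Let $q,q'$ be the posteriors of $u,v$, and put $z=q'-q$. The vector $z$ has the signs of $v-\tau u$, so it has two positive and two negative entries. Among these four, let $z_k$ have the least absolute value, and let $z_i,z_j$ be the two of the opposite sign. On the face generated by $u$ and $v$ we have $U(S)=q(S)+\max(z(S),0)$. Therefore
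$$U(\{i,j,k\})+U(\{k\})-U(\{i,k\})-U(\{j,k\})=|z_k|>0,$$
contrary to (i).

The common value $t_2=\dots=t_{m-1}$ is neither $0$ nor $\infty$, because $\Gamma$ contains no unit vector. After scaling $v$, we obtain
$$v-u=\gamma_je_j-u_ie_i,\qquad i\in T,\quad j\notin T,\quad\gamma_j>0.\tag{11}$$

An extreme ray and its neighbours span a pointed polyhedral cone's linear hull. Since $\Gamma$ has full support, every $j\notin T$ occurs in some relation (11). It occurs in only one. Indeed, eliminating $e_j$ between two different relations would give a nonzero vector of $V$ supported in $T$, with either one nonzero entry or two of opposite signs. Such a vector is not a multiple of $u$.

For $i\in T$, let $C_i$ consist of $i$ and all $j$ paired with it in (11). Put $w_i=1/u_i$ and $w_j=1/\gamma_j$. Then $u$ and the vectors (11) form a basis of the space defined by the equalities in (10). □

**Theorem 4.** *An arbitrary scheme is 2-stable if and only if it has a single member, is ternary, or is an anchored scheme of conditional events.*

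*Proof.* The proof of Theorem 1 covers anchored and ternary schemes, since its ternary part allows any constraints on the block masses.

For a single member, take a regular assessment $[l,u]$ and $L>0$, by Lemma 3. Call $i$ *low* if $X_i<l$ and *high* if $X_i>u$. Each extreme prior has at most two support points, and they cannot both be low or both be high. Hence $U(S)=\max_{i\in S}U(\{i\})$ when $S$ is entirely low or entirely high. Every other set supports an admissible prior and has $U(S)=1$.

The inequality $U(S\cup T)+U(S\cap T)\le U(S)+U(T)$ is now immediate unless one set is low and the other high. In that case they are disjoint, and it is the subadditivity of $U$. So the scheme is 2-stable.

Conversely, let $X_1|K_1$ and $X_2|K_2$ be distinct members of a 2-stable scheme. For a strictly positive prior $p$, put $c_k=p(X_k|K_k)$ and $g_k=(X_k-c_k)1_{K_k}$. The gradients of $c_1,c_2$ with respect to $p$ are multiples of $g_1,g_2$. If these are dependent, they lie on the intersection line of the two distinct planes $\operatorname{span}(1_{K_k},X_k1_{K_k})$, and $p$ is orthogonal to that line. So, away from at most one hyperplane, $g_1,g_2$ are independent and $p\mapsto(c_1,c_2)$ is an open map.

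For such $p$, assess only these two members, at the values $c_1,c_2$. Theorem 3 gives (10) with $O=\emptyset$ and $r=3$. Thus $g_1,g_2$ are combinations of the vectors $w1_{C_k}$. The nonzero points $(g_1(i),g_2(i))$ therefore lie on at most three rays from the origin.

Let $m_0$ be the number of values of $(X_1,X_2)$ on $K_1\cap K_2$. Let $m_1$ be the number of values of $X_1$ on $K_1\setminus K_2$, and define $m_2$ symmetrically. Choose $p$ much smaller on $K_1\cap K_2$ than elsewhere. Then $g_1$ takes both signs on $K_1\setminus K_2$ if $m_1\ge2$, and similarly for $g_2$. After a small perturbation of $(c_1,c_2)$, no $c_k$ is a value of $X_k$, and the $m_0$ common values give distinct rays off the axes. Consequently
$$m_0+\min(m_1,2)+\min(m_2,2)\le3.$$
Since $m_0+m_k\ge2$ for $k=1,2$, this forces $m_1,m_2\le1$ and $m_0+m_1+m_2\le3$. So any two members together distinguish at most three blocks in $K_1\cup K_2$.

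If some member takes at least three values, its level sets must be these three blocks for every other member, and the scheme is ternary. Otherwise all members are conditional events, and Theorem 1 applies. □

For example, bounds on one prior mean always give 2-monotone lower posteriors. Suppose instead that the mean and the second moment of a quantity with at least four values are both fixed, at values attained by a strictly positive prior. The points $(g_1(i),g_2(i))$ then lie on a parabola with the origin strictly inside it, so they occupy at least four rays. By Theorem 3, some strictly positive likelihood gives a lower posterior that is not 2-monotone.
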